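\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tod}{\overset{\mathcal{D}}{\rightarrow}}
\newcommand{\toP}{\overset{\mathcal{P}}{\rightarrow}}
\newcommand{\eqd}{\overset{\mathcal{D}}{=}}

\begin{document}
\title[Monitoring RCA models: a martingale proof]{A short martingale proof
of the null limit for real-time monitoring with RCA models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Horv\'ath and Trapani showed that the weighted CUSUM of the WLS residuals of
a Random Coefficient Autoregression has the same null limit under open-ended
monitoring in the stationary, boundary and explosive regimes. We give a short
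proof of their theorem, covering all three regimes and every weight
$0\leq\psi<1/2$. It uses no strong approximation, no weak dependence theory
and no growth rate for the observations. The dynamics enter only through a
strong law for the bounded WLS weights, which we prove directly, and the rest
is one martingale argument common to all regimes. Second moments suffice. As
complements, we remove the density and independence conditions imposed under
nonstationarity, and we recover the closed-ended and Page-CUSUM limits.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

An analyst who follows asset prices or hospital admissions in real time
seldom knows whether the series is currently stable or already growing
explosively. A rule for raising alarms is therefore most useful when its false
alarm probability can be calibrated without this knowledge. \citet{HT},
henceforth HT, obtain such a rule for the Random Coefficient Autoregressive
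(RCA) model, using the residuals of a Weighted Least Squares (WLS) fit. They
work in the framework of \citet{CSW}, with the boundary functions of
\citet{HHKS}. Their main result, Theorem 3.1, gives the limiting false alarm
probability when monitoring continues indefinitely.\footnote{Numbering and
comparisons refer to the arXiv version of HT.}

The proof in HT couples the detector with Wiener processes at a polynomial
rate, and each regime needs its own tools. Under stationarity, these are the
moment bounds of \citet{AHS}, the Bernoulli shift lemmas of \citet{HTb} and
the strong approximation of \citet{AHHH}. Under nonstationarity, they are the
exponential growth theorem of \citet{BHL}, the polynomial anti-concentration
bound in Lemma A.4 of \citet{HT16}, and the Koml\'os--Major--Tusn\'ady
approximation.

A second route to open-ended limits is known, which combines a functional
central limit theorem with H\'ajek--R\'enyi inequalities. It is developed by
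\citet{KT} and \citet{KW}, whose work is the closest to ours in method; see
\citet{GKD} for a comparison of the two routes, and \citet{Ned} for
martingale-based monitoring of stable branching processes. In that general
theory, the limit of the partial sums and the uniform control of the
estimation error are conditions to be verified model by model. For an RCA
sequence which may be nonstationary, this verification is the substance of
the problem.

\medskip
\textit{Main contributions}
\medskip

We take the second route, and show that very little needs to be known about
the RCA sequence. That a weighted score can serve for stationary and
nonstationary data alike is familiar from, e.g., \citet{HP}. Our
simplification has three sources. First, the regime matters only through the
averages of $w_i=y_{i-1}^2/(1+y_{i-1}^2)$ and of $w_i^2$. Since $1/(1+y^2)$
is the Fourier transform of a density, a few lines identify their limits in
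the boundary and explosive cases at once. Second, no rate is needed for these
averages: the geometric mean of two elementary bounds controls the estimation
error over the whole horizon. Third, a single use of the H\'ajek--R\'enyi
inequality handles both ends of the horizon. The complete proof consists of
Lemmas \ref{escape} and \ref{slln} and the three steps of Section
\ref{proofs}. It cites only textbook probability, and no result on RCA models
or on monitoring.

Section \ref{model} describes the model and the stopping rule, Section
\ref{asymptotics} states the results, and Section \ref{conclusions} discusses
their scope. The main theorem is proved in Sections \ref{lemmas} and
\ref{proofs}. Section \ref{further} proves the extensions, on which the main
theorem does not depend.

NOTATION. We write $\toP$ and $\tod$ for convergence in probability and in
distribution, $\eqd$ for equality in distribution, and $a\wedge b$ for
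$\min\{a,b\}$. The processes $W$, $W_1$ and $W_2$ are standard Wiener
processes, the last two independent. Empty sums equal $0$ and empty products
equal $1$.

\section{The RCA model and the monitoring scheme}\label{model}

Under the null hypothesis $H_0$, the autoregressive parameter equals $\beta_0$
both in the training sample $y_1,\dots,y_m$ and afterwards, so that
\begin{equation}\label{rca}
y_i=A_iy_{i-1}+\epsilon_{i,2},\qquad A_i=\beta_0+\epsilon_{i,1},\qquad i\geq1 .
\end{equation}
As usual, the initial value $y_0$ is a constant or, more generally,
independent of the innovations with $i\geq1$. It need not have any moments.

\begin{assumption}\label{as-1}
The vectors $(\epsilon_{i,1},\epsilon_{i,2})$, $i\in\mathbb Z$, are i.i.d.
Their components are centred and uncorrelated, with variances
$\sigma_1^2,\sigma_2^2\in(0,\infty)$.
\end{assumption}

Put $\gamma=E\log|A_1|\in[-\infty,\infty)$. The stationary, boundary and
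explosive regimes correspond to $\gamma<0$, $\gamma=0$ and $\gamma>0$. If
$\gamma<0$, the recursion has the stationary ergodic solution
\begin{equation}\label{stat}
\overline y_i=\sum_{\ell=0}^{\infty}A_iA_{i-1}\cdots A_{i-\ell+1}\,
\epsilon_{i-\ell,2}
\end{equation}
\citep{Brandt}. Indeed, by the strong law the products decay geometrically
and $\epsilon_{i-\ell,2}=o(\ell)$, so the series converges a.s. Let
\begin{equation}\label{sig}
\overline w=\begin{cases}
\overline y_0^2/(1+\overline y_0^2),&\gamma<0,\\ 1,&\gamma\geq0,\end{cases}
\qquad
s^2=\sigma_1^2E\overline w^2+\sigma_2^2E\{\overline w(1-\overline w)\}.
\end{equation}
This is the variance in equation (2.6) of HT. Since $\sigma_2^2>0$, the zero
sequence does not solve the recursion; hence $E\overline w>0$ and $s>0$.

The WLS estimator and the CUSUM detector are
\begin{equation*}
\widehat\beta_m=\Big(\sum_{i=2}^m\frac{y_{i-1}^2}{1+y_{i-1}^2}\Big)^{-1}
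\sum_{i=2}^m\frac{y_iy_{i-1}}{1+y_{i-1}^2},\qquad
Z_m(k)=\Big|\sum_{i=m+1}^{m+k}
\frac{(y_i-\widehat\beta_my_{i-1})y_{i-1}}{1+y_{i-1}^2}\Big|.
\end{equation*}
We set $\widehat\beta_m=0$ if its denominator vanishes; by Lemma \ref{slln},
a.s. this happens for finitely many $m$ only. Given a critical value $c>0$
and a weight $0\leq\psi<1/2$, the boundary function is
\begin{equation}\label{boundary}
g_{m,\psi}(k)=c\,s\,m^{1/2}\Big(1+\frac km\Big)\Big(\frac k{m+k}\Big)^{\psi}
=c\,s\,m^{1/2}q(k/m),\qquad q(t)=t^\psi(1+t)^{1-\psi}.
\end{equation}
The alarm is raised at
$\tau_{m,\psi}=\inf\{k\geq1:Z_m(k)\geq g_{m,\psi}(k)\}$, with
$\inf\emptyset=\infty$.

\section{Asymptotics}\label{asymptotics}

\subsection{Open-ended monitoring}

The shortest argument uses the following condition in the two nonstationary
regimes.

\begin{assumption}\label{as-2}
If $\gamma\geq0$, then $\epsilon_{1,2}$ has a density and is independent of
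$\epsilon_{1,1}$.
\end{assumption}

\begin{theorem}\label{main}
Let Assumptions \ref{as-1} and \ref{as-2} be satisfied. Then, under $H_0$,
for every $\gamma\in[-\infty,\infty)$, $0\leq\psi<1/2$ and $c>0$,
\begin{equation*}
\lim_{m\to\infty}P\{\tau_{m,\psi}=\infty\}
=P\Big\{\sup_{0<u\leq1}\frac{|W(u)|}{u^\psi}<c\Big\}.
\end{equation*}
\end{theorem}

This contains all three cases of Theorem 3.1 in HT. That theorem also
requires moments of some order $\nu>2$, a bounded density when $\gamma\geq0$,
and a non-atomicity condition when $\gamma>0$ (their Assumption 3.2). None of
these is used here.

\subsection{Extensions}

Assumption \ref{as-2} enters only in Lemma \ref{escape}. A slightly longer
proof of that lemma dispenses with it, so the innovations may be discrete and
may depend on each other.

\begin{theorem}\label{general}
Theorem \ref{main} holds under Assumption \ref{as-1} alone.
\end{theorem}

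We next allow monitoring to stop after $m^*$ steps, and consider also the
Page-CUSUM detector
\begin{equation*}
Z_m^\dagger(k)=\max_{1\leq\ell\leq k}\Big|\sum_{i=m+\ell}^{m+k}
\frac{(y_i-\widehat\beta_my_{i-1})y_{i-1}}{1+y_{i-1}^2}\Big|.
\end{equation*}

\begin{theorem}\label{closed}
Let Assumption \ref{as-1} and $H_0$ hold, let $0\leq\psi<1/2$, and put
$D(t)=W_2(t)-tW_1(1)$.

(i) If $m^*/m\to m_0\in(0,\infty]$, where $m^*=\infty$ is allowed, then
\begin{align*}
\sup_{1\leq k\leq m^*}\frac{Z_m(k)}{sm^{1/2}q(k/m)}
&\tod\sup_{0<x<m_0}\frac{|D(x)|}{q(x)},\\
\sup_{1\leq k\leq m^*}\frac{Z_m^\dagger(k)}{sm^{1/2}q(k/m)}
&\tod\sup_{0\leq t<x<m_0}\frac{|D(x)-D(t)|}{q(x)}.
\end{align*}

(ii) If $m^*\to\infty$ and $m^*/m\to0$, both statements hold with denominator
$s(m^*)^{1/2-\psi}k^\psi$ on the left, and with $W$, $x^\psi$ and $1$ in
place of $D$, $q(x)$ and $m_0$ on the right.
\end{theorem}

These are the limit laws in Theorems 3.2, 3.3 and 3.6 of HT; for the first
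one, use the time change (\ref{time}). No polynomial bound on $m^*$ is needed.

\section{Discussion and conclusions}\label{conclusions}

The false alarm probability has the same limit in all regimes for two reasons:
the WLS score is a martingale whose increments are dominated by the
innovations, and the WLS weights obey a strong law. The restriction $\psi<1/2$
is exactly the condition that $q^{-2}$ be integrable. It fails at $\psi=1/2$,
where HT obtain a separate Darling--Erd\H{o}s theorem, and our argument does
not reach that result. Nor have we treated covariates or the behaviour under
alternatives.

\appendix

\section{Preliminary lemmas}\label{lemmas}

Besides the ergodic theorem and basic facts on weak convergence and the Wiener
process, we use three classical results.

\begin{itemize}
\item[(F1)] \citep{CF}. A real random walk with i.i.d. integrable, centred
steps a.s. visits every neighbourhood of $0$ infinitely often.

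\item[(F2)] (H\'ajek--R\'enyi inequality; \citealp{Chow}). For square
integrable martingale differences $\zeta_j$, constants
$0<b_1\leq b_2\leq\cdots$ and $x>0$,
\[
P\Big\{\sup_{k\geq1}\frac1{b_k}\Big|\sum_{j=1}^k\zeta_j\Big|>x\Big\}
\leq\frac1{x^2}\sum_{j=1}^\infty\frac{E\zeta_j^2}{b_j^2}.
\]
Taking $b_k=\max\{k,n\}$ and letting $n\to\infty$ shows that averages of
uniformly bounded martingale differences tend to $0$ a.s.

\item[(F3)] \citep[Theorem 18.2]{Bill}. For each $n$, let $\zeta_{n,j}$ be
square integrable martingale differences for a filtration $\F_{n,j}$. Suppose
that, for all $t,x>0$,
\[
\sum_{j\leq nt}E(\zeta_{n,j}^2\mid\F_{n,j-1})\toP t,\qquad
\sum_{j\leq nt}E\zeta_{n,j}^2I\{|\zeta_{n,j}|>x\}\to0 .
\]
Then $\sum_{j\leq nt}\zeta_{n,j}$ converges weakly to $W(t)$ in the Skorokhod
space on $[0,\infty)$.
\end{itemize}

Let $\F_i$ be generated by $y_0$ and the innovations with indices
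$1,\dots,i$, and let $\Pi_j=A_1\cdots A_j$. Write $y_n(x)$ for the solution of
(\ref{rca}) started at $x$, and put
\[
\rho_n=\sup_{x\in\mathbb R}E\frac1{1+y_n(x)^2}.
\]
Divergence in probability of affine recursions is known in great generality
\citep{GM}. The version we need is uniform in $x$ and has a direct proof.

\begin{lemma}\label{escape}
Let Assumptions \ref{as-1} and \ref{as-2} be satisfied. If $\gamma\geq0$,
then $\rho_n\to0$.
\end{lemma}

\begin{proof}
Reversing the order of the first $n$ innovations gives
$y_n(x)\eqd\Pi_nx+\sum_{j=0}^{n-1}\Pi_j\epsilon_{j+1,2}$. Let $\varphi$ be
the characteristic function of $\epsilon_{1,2}$. Using
$1/(1+y^2)=\frac12\int e^{\mathrm{i}ty-|t|}dt$ and conditioning on the $A_j$,
we obtain
\begin{equation}\label{fourier}
\rho_n\leq\frac12\int_{-\infty}^\infty e^{-|t|}\,
E\prod_{j=0}^{n-1}|\varphi(t\Pi_j)|\,dt .
\end{equation}
Almost surely $|\Pi_j|\geq1/2$ infinitely often: apply to $\log|\Pi_j|$ the
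strong law if $\gamma>0$, and (F1) if $\gamma=0$. Since $\epsilon_{1,2}$ has
a density, $\sup_{|v|\geq|t|/2}|\varphi(v)|<1$ for every $t\neq0$. So for such
$t$ the product in (\ref{fourier}) tends to $0$ a.s., and dominated
convergence finishes the proof.
\end{proof}

Recall that $w_i=y_{i-1}^2/(1+y_{i-1}^2)\in[0,1]$. The centring used in the
next proof is a standard device for Markov chains (cf. \citealp{Breiman}).

\begin{lemma}\label{slln}
Let Assumptions \ref{as-1} and \ref{as-2} be satisfied. Then
$n^{-1}\sum_{i=2}^nw_i^p\to E\overline w^p$ a.s., for $p=1,2$.
\end{lemma}

\begin{proof}
If $\gamma<0$, then $y_i-\overline y_i=\Pi_i(y_0-\overline y_0)\to0$ a.s. The
function $(y^2/(1+y^2))^p$ is bounded and uniformly continuous, so we may
replace $y_i$ by $\overline y_i$ and apply the ergodic theorem.

If $\gamma\geq0$, put $d_i=1/(1+y_i^2)$ and fix an integer $r\geq1$. By the
Markov property, $E(d_i\mid\F_{i-r})\leq\rho_r$ for $i\geq r$. Along each
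residue class modulo $r$, the variables $d_i-E(d_i\mid\F_{i-r})$ are
martingale differences bounded by $1$, so their averages tend to $0$ a.s.
Hence $\limsup_nn^{-1}\sum_{i=1}^nd_i\leq\rho_r$ a.s. Let $r\to\infty$, and
use Lemma \ref{escape} together with $0\leq1-w_i^p\leq2d_{i-1}$.
\end{proof}

\section{Proof of the main theorem}\label{proofs}

\begin{proof}[Proof of Theorem \ref{main}]
From here on the regimes need not be distinguished. Put
\[
\xi_i=\frac{\epsilon_{i,1}y_{i-1}^2+\epsilon_{i,2}y_{i-1}}{1+y_{i-1}^2},
\qquad M_n=\sum_{i=2}^n\xi_i,\qquad V_n=\sum_{i=2}^nw_i .
\]
The $\xi_i$ are martingale differences for $\F_i$, and
\begin{equation}\label{condvar}
E(\xi_i^2\mid\F_{i-1})=\sigma_1^2w_i^2+\sigma_2^2w_i(1-w_i)
\leq\sigma_1^2+\sigma_2^2 .
\end{equation}
By Lemma \ref{slln}, the averages of these conditional variances tend to
$s^2$. The bound $|\xi_i|\leq|\epsilon_{i,1}|+|\epsilon_{i,2}|$ gives the
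Lindeberg condition. Thus, by (F3),
\begin{equation}\label{fclt}
U_m(t)=\frac{M_{\lfloor mt\rfloor}}{sm^{1/2}}
\quad\text{converges weakly to }W(t).
\end{equation}
Write $N_m=U_m(1)$ and $X_m(t)=U_m(1+t)-U_m(1)$, and likewise $N=W(1)$ and
$X(t)=W(1+t)-W(1)$. Then $X$ is a Wiener process independent of $N$. Put
$D(t)=X(t)-tN$.

Since $V_m/m\to E\overline w>0$ a.s., we may work on the event $\{V_m>0\}$.
There $\widehat\beta_m-\beta_0=M_m/V_m$, so the $i$th summand of the detector
is $\xi_i-w_iM_m/V_m$. Therefore $Z_m(\lfloor mt\rfloor)=sm^{1/2}|D_m(t)|$,
where
\[
D_m(t)=X_m(t)-R_m(t)N_m,\qquad
R_m(t)=\frac{V_{m+\lfloor mt\rfloor}-V_m}{V_m}.
\]
Let $\|f\|=\sup_{t>0}|f(t)|/q(t)$. The function $q$ is increasing, while
$D_m$ is constant on each interval $[k/m,(k+1)/m)$ and vanishes on $[0,1/m)$.
Hence
\begin{equation}\label{norm}
\|D_m\|=\sup_{k\geq1}\frac{Z_m(k)}{sm^{1/2}q(k/m)} .
\end{equation}

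\medskip
\textit{Step 1: the estimation error.} Let
\[
\kappa_m=\frac m{V_m}\geq1,\qquad
\eta_m=\sup_{r\in[m,\infty)}
\Big|\frac{V_{\lfloor r\rfloor}}r-\frac{V_m}m\Big| .
\]
By Lemma \ref{slln}, $\kappa_m\to1/E\overline w$ and $\eta_m\to0$ a.s. As
$0\leq w_i\leq1$, both $R_m(t)$ and $t$ lie in $[0,\kappa_mt]$, so
$|R_m(t)-t|\leq\kappa_mt$. Taking $r=m(1+t)$ gives a second bound,
\[
|R_m(t)-t|=\kappa_m(1+t)\Big|\frac{V_{\lfloor r\rfloor}}r-\frac{V_m}m\Big|
\leq\kappa_m\eta_m(1+t).
\]
The geometric mean of the two bounds, with exponents $\psi$ and $1-\psi$, is
$\kappa_m\eta_m^{1-\psi}q(t)$. Since $N_m=O_P(1)$,
\begin{equation}\label{drift}
\|D_m(t)-(X_m(t)-tN_m)\|\leq\kappa_m\eta_m^{1-\psi}|N_m|\toP0 .
\end{equation}

\medskip
\textit{Step 2: the two ends of the horizon.} For $0<\delta<1$, let
$f^\delta(t)=f(t\wedge\delta^{-1})-f(t\wedge\delta)$, which keeps only the
increments of $f$ over $(\delta,1/\delta]$. The function
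$X_m^\delta(t)-tN_m$ depends linearly on $U_m$. Since $t\leq q(t)$, its norm
is at most $(1+2/q(\delta))\sup_{t\leq1+1/\delta}|U_m(t)|$. As $W$ is
continuous, (\ref{fclt}) and the continuous mapping theorem give
\begin{equation}\label{middle}
\|X_m^\delta(t)-tN_m\|\tod\|X^\delta(t)-tN\| .
\end{equation}
The remainder $X_m-X_m^\delta$ is the partial sum process of those
$\xi_{m+j}/(sm^{1/2})$ for which $j\leq m\delta$ or $j>m/\delta$. Apply (F2)
with $b_k=q(k/m)$, and use (\ref{condvar}) and
$m^{-1}q(j/m)^{-2}\leq\int_{(j-1)/m}^{j/m}q(t)^{-2}dt$. For all $m$ and $x>0$,
this yields
\begin{equation}\label{ends}
P\{\|X_m-X_m^\delta\|>x\}\leq\frac{\sigma_1^2+\sigma_2^2}{s^2x^2}
\Big(\int_0^\delta\frac{dt}{q(t)^2}
+\int_{1/\delta-1}^\infty\frac{dt}{q(t)^2}\Big).
\end{equation}
The right side tends to $0$ with $\delta$, because
$\int_0^\infty q(t)^{-2}dt=1/(1-2\psi)<\infty$. For the limit process, the law
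of the iterated logarithm at $0$ and at $\infty$ gives, as $\delta\to0$,
\begin{equation}\label{ends-w}
\|X-X^\delta\|\leq\sup_{0<t\leq\delta}\frac{|X(t)|}{q(t)}
+2\sup_{t\geq1/\delta}\frac{|X(t)|}{q(t)}\to0\quad\text{a.s.}
\end{equation}
Letting first $m\to\infty$ and then $\delta\to0$ in
(\ref{drift})--(\ref{ends-w}) \citep[Theorem 3.2]{Bill}, we conclude that
$\|D_m\|\tod\|D\|$.

\medskip
\textit{Step 3: the limit law.} As in \citet{HHKS},
\begin{equation}\label{time}
\{D(t),\,t\geq0\}\eqd\{(1+t)W(t/(1+t)),\,t\geq0\},
\end{equation}
since both sides are centred Gaussian with covariance $t(1+t')$ for
$t\leq t'$. Hence $\|D\|\eqd L(1)$, where
$L(b)=\sup_{0<u\leq b}|W(u)|/u^\psi$. By (\ref{boundary}) and (\ref{norm}),
\[
\{\|D_m\|<c\}\subseteq\{\tau_{m,\psi}=\infty\}\subseteq\{\|D_m\|\leq c\},
\]
so it only remains to check that $P\{L(1)=c\}=0$. By scaling,
$P\{L(b)=c\}=P\{L(1)=cb^{\psi-1/2}\}$, which is zero for all but countably
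many $b$. Choose $b_n\uparrow1$ for which it is zero. If $L(1)=c$, then by
continuity either $|W(1)|=c$ or $L(b_n)=c$ for some $n$, and all these events
have probability zero.
\end{proof}

\section{Proofs of the extensions}\label{further}

The next proof is a variant of Grincevi\v{c}ius's conditional symmetrisation
for perpetuities (see \citealp{GM}). It uses the Littlewood--Offord inequality
of \citet{Erdos}, in the following form. Let $\theta_j$ be independent and
uniform on $\{0,1\}$, and suppose that $K$ of the real numbers
$v_1,\dots,v_n$ have modulus at least $b>0$. Then $\sum_j\theta_jv_j$ lies in
any given half-open interval of length $b$ with probability at most
$\pi(K)=2^{-K}\binom K{\lfloor K/2\rfloor}$. Note that $\pi(K)\to0$ as
$K\to\infty$.

\begin{proof}[Proof of Theorem \ref{general}]
We need only prove Lemma \ref{escape} without Assumption \ref{as-2}. Let
$\gamma\geq0$ and $h_i(x)=A_ix+\epsilon_{i,2}$, so that
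$y_{2n}(x)\eqd Y=h_1\circ\cdots\circ h_{2n}(x)$. The maps
$h_{2j}\circ h_{2j-1}$ and $h_{2j-1}\circ h_{2j}$ have the same slope, and
their difference is the constant
\[
\Delta_j=(A_{2j}-1)\epsilon_{2j-1,2}-(A_{2j-1}-1)\epsilon_{2j,2}.
\]
Take the $\theta_j$ independent of the innovations, and exchange $h_{2j-1}$
with $h_{2j}$ whenever $\theta_j=1$. This preserves the law of $Y$ and changes
no product $\Pi_{2j}$. Hence
\[
y_{2n}(x)\eqd Y+\sum_{j=1}^n\theta_jv_j,\qquad v_j=\Pi_{2j-2}\Delta_j .
\]
By Assumption \ref{as-1}, $E\Delta_1^2=2\sigma_2^2E(A_1-1)^2>0$, so
$P\{|\Delta_1|\geq2b\}>0$ for some $b>0$. As in Lemma \ref{escape}, a.s.
$|\Pi_{2j-2}|\geq1/2$ infinitely often. Since $\Delta_j$ is independent of
$\F_{2j-2}$, it follows that $\sum_jP\{|v_j|\geq b\mid\F_{2j-2}\}=\infty$ a.s.
By the conditional Borel--Cantelli lemma,
$K_n=\#\{j\leq n:|v_j|\geq b\}\to\infty$ a.s.

The variable $K_n$ does not depend on $x$. Condition on the innovations, and
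apply the Littlewood--Offord inequality to each interval
$[\ell b,(\ell+1)b)$, $\ell\in\mathbb Z$. This gives
\[
\rho_{2n}\leq E\pi(K_n)\sum_{\ell=0}^\infty\frac2{1+b^2\ell^2}\to0 .
\]
Finally, $\rho_{2n+1}\leq\rho_{2n}$, by conditioning on the first step.
\end{proof}

\begin{proof}[Proof of Theorem \ref{closed}]
By the preceding proof, Sections \ref{lemmas} and \ref{proofs} apply under
Assumption \ref{as-1} alone.

(i) For $0<T\leq\infty$ and $f(0)=0$, let $F_T(f)$ denote either
\[
\sup_{0<x<T}\frac{|f(x)|}{q(x)}\qquad\text{or}\qquad
\sup_{0\leq t<x<T}\frac{|f(x)-f(t)|}{q(x)} .
\]
Both are seminorms bounded by $2\|f\|$, so Steps 1 and 2 give
$F_T(D_m)\tod F_T(D)$. The statistics in the theorem equal $F_{T_m}(D_m)$,
with $T_m=(m^*+1)/m\to m_0$. For large $m$, they lie between $F_{T'}(D_m)$ and
$F_{T''}(D_m)$, for any fixed $T'<m_0<T''$ (take $T''=\infty$ if
$m_0=\infty$). Since $T\mapsto F_T(D)$ is a.s. continuous on $(0,\infty]$,
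the claim follows on letting $T',T''\to m_0$.

(ii) As $w_i\leq1$, replacing $\widehat\beta_m$ by $\beta_0$ changes either
statistic by at most
$(m^*)^{1/2}|M_m|/(sV_m)=O_P((m^*/m)^{1/2})=o_P(1)$. Next, for $p=1,2$ and any
$n=n(m)\to\infty$,
\[
\frac1n\sum_{i=m+1}^{m+n}w_i^p\toP E\overline w^p .
\]
If $\gamma<0$, this follows on replacing $y_i$ by $\overline y_i$ and using
stationarity and the ergodic theorem. If $\gamma\geq0$, it follows from
$E(1-w_i^p)\leq2\rho_{i-1}\to0$. Hence, by (F3),
$(M_{m+\lfloor m^*t\rfloor}-M_m)/(s(m^*)^{1/2})$ converges weakly to $W(t)$.
Step 2 now applies to this process on $(0,1]$, for both functionals, with
$m^*$, $0$ and $t^\psi$ in place of $m$, $N_m$ and $q(t)$. The sum of the
integrals in (\ref{ends}) becomes $\int_0^\delta t^{-2\psi}dt$, which again
tends to $0$ with $\delta$.
\end{proof}

\end{document}
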